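# Simultaneous Rank Reduction of Leading Submatrices and Total Least Squares

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Total least squares restores compatibility to one system by lowering the rank of one matrix. When equations and unknowns are added in stages, a rank is assigned to many leading submatrices of the same real matrix $M$. We ask how large a single correction must be to honor all of these decisions. Suppose $M$ has at most $k$ singular values above $\epsilon$, and consider its leading submatrices of every height and of $q$ given widths, including the full width. We prove that one correction of 2-norm at most $C\epsilon^{1/s}\|M\|^{1-1/s}$, $s=\min(q,k+1)$, reduces the rank of each of them to at most its numerical rank at tolerance $\epsilon$. The constant can be bounded in terms of $k$ alone, and the exponent is best possible in the worst case. For an irredundant family of rank constraints we show that the Eckart–Young formula holds for all matrices if and only if no constrained submatrix is smaller than another in both dimensions; otherwise at least a square root is lost. Finally, if the ranks may grow by logarithmic factors, a correction within a polylogarithmic factor of $\epsilon$ serves all leading submatrices.

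## 1. Introduction

In parameter estimation one meets overdetermined systems

$$AX\approx B,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{m\times d}, \tag{1.1}$$

in which both sides contain errors. Fierro and Bunch [6] formulate the truncated total least squares (TLS) problem as the search for the nearest $[\tilde A\ \tilde B]$, in the 2-norm, with $\operatorname{rank}(\tilde A)=\operatorname{rank}([\tilde A\ \tilde B])=k$. Part of their motivation is that the data are often updated. If observations and regressors are both appended, there is a whole family of such problems. They concern leading submatrices of $M=[B\ A]$, and each has its own correction. The measurements contain only one set of errors, so one would like one correction to serve them all.

This can be far more expensive than correcting each system. For $0<t\le 1/2$ let

$$A=\begin{bmatrix}1&0\\0&t\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\t\end{bmatrix}. \tag{1.2}$$

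The subsystem formed by the first two equations and the first unknown is compatible. The full system becomes compatible when the second entry of $B$ is changed to $t^2$. Neither coefficient matrix has a singular value below 1. Yet we shall see that a correction making both systems compatible has norm greater than $t/4$.

Throughout, matrices are real and $\|\cdot\|$ is the 2-norm. For $M\in\mathbb R^{m\times N}$ write $M[i,j]=M(1{:}i,1{:}j)$ and $M[i]=M[i,N]$. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ are continued by zeros, and the *numerical rank* $r_\epsilon(M)$ is the number of them that exceed $\epsilon$. Thus $r_\epsilon(M)\le r$ if and only if $\|Mz\|\le\epsilon\|z\|$ on a subspace of codimension at most $r$. The orthogonal projection onto a subspace $K$ is denoted $P_K$.

A *pattern* $\mathcal P$ is a finite set of triples $(i,j,r)$, each standing for the constraint $\operatorname{rank}\hat M[i,j]\le r$. Define

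$$\epsilon_{\mathcal P}(M)=\max_{(i,j,r)\in\mathcal P}\sigma_{r+1}(M[i,j]),\qquad \delta_{\mathcal P}(M)=\min\{\|M-\hat M\|:\hat M\text{ satisfies }\mathcal P\}. \tag{1.3}$$

The first is the largest individual correction and the second is the smallest common one, so $\epsilon_{\mathcal P}\le\delta_{\mathcal P}$.

For one constraint, equality is the theorem of Eckart, Young and Mirsky [5], [11], on which the analysis of TLS rests [9]. Golub, Hoffman and Stewart [8] and Demmel [3] treat one constraint with part of the matrix held fixed. For several constraints, Parrott [12] and Arveson [1] give equality when all the ranks are zero. The closest earlier result is the Hankel-norm approximation theorem of Dewilde and van der Veen [4]. It gives equality when the constrained submatrices become shorter as they become wider, which excludes (1.2).

The sets defined by patterns are unions of the matrix Schubert varieties of Fulton [7]. Łojasiewicz's inequality provides some Hölder bound for each of them. Explicit bounds of that kind, such as those of Chen, Sun and Zhang [2] for rank-constrained affine sets, have exponents that depend on the dimensions. We know of no earlier result that identifies the worst-case exponent in (1.3) or frees the constant from the dimensions.

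Our objective is to do both. In Section 2 we show that the case covered by [4] is the only irredundant one in which $\delta_{\mathcal P}=O(\epsilon_{\mathcal P})$. In Section 3 we construct nested nullspaces that are acute to the numerical nullspaces. Section 4 contains the main bound and its application to TLS. In Section 5 we trade rank for accuracy, and in Section 6 examples establish sharpness.

## 2. Compatibility and the Eckart–Young Formula

We use the following completion theorem [1], [12]. Suppose the entries of a matrix are prescribed on a union of leading submatrices, each of norm at most $\eta$. Then the other entries can be chosen so that the whole matrix has norm at most $\eta$. Applying this to $-M$, in an orthonormal basis adapted to a chain of subspaces, gives the form we need.

**Lemma 1** *Let $i_1\ge i_2\ge\cdots$ and $K_1\subseteq K_2\subseteq\cdots\subseteq\mathbb R^N$ be finite sequences with $\|M[i_t]z\|\le\eta\|z\|$ for $z\in K_t$. Then there is an $E$ with $\|E\|\le\eta$ such that $(M+E)[i_t]$ vanishes on $K_t$ for every $t$.*

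Two triples are *strictly nested* if one has both the smaller $i$ and the smaller $j$. A pattern is *irredundant* if, for each of its triples, some matrix violates that triple and no other. Part (a) below is essentially the theorem of [4]; we include a short proof.

**Theorem 1** *(a) If $\mathcal P$ has no strictly nested pair, then $\delta_{\mathcal P}(M)=\epsilon_{\mathcal P}(M)$ for every $M$.*

*(b) If $\mathcal P$ is irredundant and has a strictly nested pair, then for each $0<t\le1/2$ there is an $M_t$ with*

$$1\le\|M_t\|\le2,\qquad \epsilon_{\mathcal P}(M_t)\le t^2,\qquad \delta_{\mathcal P}(M_t)>t/4. \tag{2.1}$$

**Proof:** (a) Order the triples so that $i_1\ge i_2\ge\cdots$ and $j_1\le j_2\le\cdots$, and let $\eta>\epsilon_{\mathcal P}(M)$. The quadratic form $\phi_t(z)=\|M[i_t]z\|^2-\eta^2\|z\|^2$ is negative definite on a subspace $U_t\subseteq\mathbb R^{j_t}\subseteq\mathbb R^N$ of dimension at least $j_t-r_t$.

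Start from $K_0=\{0\}$. Suppose $\phi_t$ is negative definite on $K_{t-1}\subseteq\mathbb R^{j_t}$. The vectors of $U_t$ that are $\phi_t$-orthogonal to $K_{t-1}$ form a subspace of dimension at least $\dim U_t-\dim K_{t-1}$, which meets $K_{t-1}$ only in 0. Adding it to $K_{t-1}$ gives a subspace $K_t\subseteq\mathbb R^{j_t}$ of dimension at least $j_t-r_t$. On $K_t$ the form $\phi_t$ is negative definite, and so is $\phi_{t+1}\le\phi_t$. Lemma 1 now gives $\delta_{\mathcal P}(M)\le\eta$.

(b) Let $\pi'=(i',j',r')$ and $\pi=(i,j,r)$ belong to $\mathcal P$, with $i'<i$ and $j'<j$. Irredundancy gives $r'<r$, $r<\min(i,j)$ and $r'<\min(i',j')$. Deleting a row or column lowers the rank by at most one. Apply this to matrices that violate only $\pi$ or only $\pi'$. Every $(x,y,\rho)\in\mathcal P$ then satisfies

$$\begin{aligned}\rho&\ge r+1-(i-x)_+-(j-y)_+ &&\text{unless it is }\pi,\\ \rho&\ge r'+1-(i'-x)_+-(j'-y)_+ &&\text{unless it is }\pi',\end{aligned} \tag{2.2}$$

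where $u_+=\max(u,0)$. Put

$$f(x)=\max\{0,\ r+1-(i-x)_+,\ r'+1-(i'-x)_+\},$$

and define $g(y)$ in the same way from $j$ and $j'$. These functions rise from 0 to $r+1$ in steps of 0 or 1. They are therefore the counting functions of sets $I\subseteq\{1,\dots,i\}$ and $J\subseteq\{1,\dots,j\}$ of size $r+1$. Identify a bijection $I\to J$ with its zero-one matrix. The rank of a leading submatrix is then the number of ones in it.

The decreasing bijection has rank $(f(x)+g(y)-r-1)_+$ at $(x,y)$. We claim that it satisfies every triple $(x,y,\rho)\ne\pi$.

If $x\ge i$ or $y\ge j$, the rank is $g(y)$ or $f(x)$, and (2.2) applies. Let $x<i$ and $y<j$. We may assume $f(x),g(y)>0$. If both maxima are attained by their middle terms, the first line of (2.2) applies. Otherwise, say, $g(y)=r'+1-(j'-y)_+$. Both nonzero terms defining $f(x)$ are at most $r-(i'-x)_+$. Hence the rank is at most $(r'-(i'-x)_+-(j'-y)_+)_+\le\rho$, even for the triple $\pi'$. This proves the claim.

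The increasing bijection violates $\pi'$, since $f(i'),g(j')\ge r'+1$. We can pass from the decreasing to the increasing bijection by exchanges that move two ones from $(a,b'),(a',b)$ to $(a,b),(a',b')$, where $a<a'$ and $b<b'$. Consider the first exchange that produces a violation of a triple $(x,y,\rho)\neq\pi$, and let $U$ be the matrix just before it. Then

$$a\le x<a',\qquad b\le y<b',\qquad \operatorname{rank}U[x,y]=\rho .$$

Obtain $M_t$ from $U$ by making the replacement

$$\begin{bmatrix}0&1\\1&0\end{bmatrix}\ \longrightarrow\ \begin{bmatrix}0&t\\t&1\end{bmatrix}$$

in rows $a,a'$ and columns $b,b'$. No leading submatrix changes rank, so $M_t$ violates only $\pi$. Placing $t^2$ at $(a,b)$ lowers the rank of $M_t[i,j]$ to $r$. Thus $\epsilon_{\mathcal P}(M_t)\le t^2$, and clearly $1\le\|M_t\|\le2$.

Suppose $M_t+E$ satisfies $\mathcal P$ and $\delta=\|E\|\le t/4$. Take the rows and columns of the $\rho$ ones in $U[x,y]$, together with row $a$ and column $b$. This submatrix of $M_t+E$ is singular, so a Schur complement gives

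$$|E(a,b)|\le\delta^2/(1-\delta). \tag{2.3}$$

The submatrix on $I\times J$ is also singular. In $M_t$ it consists of a permutation matrix $\Pi$, which has a one at $(a',b')$, bordered by row $a$ and column $b$. Hence

$$E(a,b)=(te_{b'}+u)^T(\Pi+F)^{-1}(te_{a'}+v)$$

for some $u,v,F$ of norm at most $\delta$. It follows that

$$|E(a,b)-t^2|\le (t+\delta)^2/(1-\delta)-t^2. \tag{2.4}$$

Together (2.3) and (2.4) give $2t^2(1-\delta)\le\delta^2+(t+\delta)^2$. The left side is at least $14t^2/8$ and the right side at most $13t^2/8$, a contradiction. $\square$

For (1.2), the matrix $[B\ A]$ has the form of $M_t$ above, with $\mathcal P=\{(2,2,1),(3,3,2)\}$. This proves the assertion in the introduction.

## 3. Acuteness and Nested Nullspaces

Fix $k\ge0$ and put

$$\kappa=k+1,\qquad c=\frac1{2\sqrt\kappa},\qquad\theta=\frac1{18\kappa},\qquad\Lambda=72\kappa^{3/2}. \tag{3.1}$$

In [6] a corrected matrix is compared with a truncated SVD through acuteness, that is, through canonical angles smaller than $\pi/2$. We need a quantitative form of this property for all heights at once. Small angles are not required, and this is what keeps the correction small.

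**Lemma 2** *Let $Y$ have $m$ rows and $r_\theta(Y)\le k$. There are subspaces $K_1\supseteq\cdots\supseteq K_m$ and a matrix $E$ with $\|E\|\le c/3$ such that $(Y+E)[i]$ vanishes on $K_i$. Moreover, for all $i$ and $j$, $K_i$ contains a subspace of dimension $j-r_\theta(Y[i,j])$ on which*

$$\|x(1{:}j)\|\ge c\|x\|. \tag{3.2}$$

**Proof:** Start with a subspace $K=K^0$ of codimension at most $k$ on which $\|Yx\|\le\theta\|x\|$. For $i=m,m-1,\dots,1$ proceed as follows. As long as there is a unit vector $z$ with $\|Y[i]z\|\le\theta$ and $\|P_Kz\|<c$, adjoin it to $K$. When there is none, set $K_i=K$. At most $k$ vectors are adjoined altogether.

Let $z_1,\dots,z_l$ be those adjoined by the end of stage $i$. All satisfy $\|Y[i]z_a\|\le\theta$. Write $z_a=w_a+p_a$, where $p_a$ is the projection of $z_a$ onto the subspace to which it was adjoined. The $w_a$ are orthogonal to each other and to $K^0$. Also $\|p_a\|<c$ and $\|w_a\|^2\ge3/4$.

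For $x=x_0+\sum\alpha_az_a$ with $x_0\in K^0$, put $\nu^2=\|x_0\|^2+\sum\alpha_a^2$. Then

$$\|x\|\ge\Big(\frac{\sqrt3}2-c\sqrt k\Big)\nu\ge\frac\nu3,\qquad \|Y[i]x\|\le\theta\sqrt\kappa\,\nu\le\frac c3\|x\|.$$

Lemma 1 supplies $E$.

Finally, choose $U\subseteq\mathbb R^j$ of dimension $j-r_\theta(Y[i,j])$ on which $\|Y[i]z\|\le\theta\|z\|$. For $z\in U$ and $x=P_{K_i}z$, the stopping rule gives $\|x\|\ge c\|z\|$. Thus $P_{K_i}U$ has the same dimension as $U$. On this subspace

$$\|x\|^2=z^Tx\le\|z\|\,\|x(1{:}j)\|\le c^{-1}\|x\|\,\|x(1{:}j)\|,$$

which is (3.2). $\square$

Next we convert acuteness into exact rank conditions. Let the columns be divided into consecutive blocks ending at $n_1\le\cdots\le n_{q+1}$; empty blocks are allowed. Denote by $\mathcal T(\lambda)$ the set of block unit lower triangular matrices with $\|T_{ab}\|\le\lambda^{a-b}$ for $a>b$. Block multiplication shows that

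$$\mathcal T(\lambda)\,\mathcal T(\mu)\subseteq\mathcal T(\lambda+\mu). \tag{3.3}$$

Put $\lambda_0=0$ and $\lambda_q=1+\Lambda\lambda_{q-1}$, so that $\lambda_q\le2\Lambda^{q-1}$.

**Lemma 3** *Let $Q$ have $m$ orthonormal rows and $q+1$ column blocks, with $r_\theta(Q[m,n_q])\le k$ if $q\ge1$. Then there is a $T\in\mathcal T(\lambda_q)$ such that*

$$\operatorname{rank}\,(QT)[i,n_b]\le r_\theta(Q[i,n_b])\qquad(1\le i\le m,\ 1\le b\le q). \tag{3.4}$$

**Proof:** We use induction on $q$. For $q=0$ take $T=I$. Let $q\ge1$, and denote the right side of (3.4) by $r_{ib}$. Apply Lemma 2 to $Y=Q[m,n_q]$ and put

$$\begin{bmatrix}F_1\\F_2\end{bmatrix}=\begin{bmatrix}I_{n_q}\\0\end{bmatrix}+Q^TE,\qquad Z=F_2F_1^{-1},\qquad Y_1=Q\begin{bmatrix}I\\Z\end{bmatrix}.$$

Both $\|F_1-I\|$ and $\|F_2\|$ are at most $c/3$, so $Z$ exists and $\|Z\|\le1$. Since $QQ^T=I$, we have $Y_1=(Y+E)F_1^{-1}$.

Let $D=\operatorname{diag}(\Lambda I,\Lambda^2I,\dots,\Lambda^qI)$ and $L_i=D^{-1}F_1K_i$. Then $(Y_1D)[i]$ vanishes on $L_i$. Take $x$ in the subspace of Lemma 2 for $j=n_b$, and let $x'=F_1x$. Then

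$$\|x'(1{:}n_b)\|\ge\frac{c-c/3}{1+c/3}\|x'\|\ge\frac c2\|x'\|.$$

Split $y=D^{-1}x'$ into its first $n_b$ entries $y_1$ and the rest $y_2$. Since $\|y_1\|\ge\Lambda^{-b}c\|x'\|/2$ and $\|y_2\|\le\Lambda^{-b-1}\|x'\|$,

$$\|y_2\|\le\frac2{c\Lambda}\|y_1\|=\theta\|y_1\|. \tag{3.5}$$

So (3.5) holds on a subspace of $L_i$ of dimension $n_b-r_{ib}$, and the corresponding vectors $y_1$ fill a subspace of the same dimension.

Let $\rho_i$ be the codimension of $L_i$ in $\mathbb R^{n_q}$. The case $b=q$ shows that $\rho_i\le r_{iq}\le k$. Choose $Q'$ with $\rho_m$ orthonormal rows so that its first $\rho_i$ rows span $L_i^\perp$ for every $i$. From $Q'[\rho_i]y=0$ and (3.5) we get $\|Q'[\rho_i,n_b]y_1\|\le\theta\|y_1\|$. Hence

$$r_\theta(Q'[\rho_i,n_b])\le r_{ib}.$$

The matrix $Q'$ has $q$ column blocks and at most $k$ rows. By induction there is a $T'\in\mathcal T(\lambda_{q-1})$ with $\operatorname{rank}(Q'T')[\rho_i,n_b]\le r_{ib}$ for $b<q$. (If $Q'$ has no rows, take $T'=I$.) The same inequality holds for $b=q$ because $\rho_i\le r_{iq}$. The rows of $(Y_1D)[i]$ are combinations of those of $Q'[\rho_i]$, and therefore

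$$\operatorname{rank}(Y_1DT')[i,n_b]\le r_{ib}\qquad(b\le q).$$

Now take

$$T=\begin{bmatrix}I&0\\Z&I\end{bmatrix}\begin{bmatrix}DT'D^{-1}&0\\0&I\end{bmatrix}.$$

The first $n_q$ columns of $QT$ are $Y_1DT'D^{-1}$, which proves (3.4). By (3.3), $T\in\mathcal T(1+\Lambda\lambda_{q-1})$. $\square$

## 4. Perturbation Bounds for Simultaneous Rank Reduction

The matrix $T$ in Lemma 3 is bounded but need not be close to $I$. Since it is triangular, the familiar device of a graded diagonal similarity will bring it close.

Let $M$ have $m$ rows and $s$ column blocks ending at $n_1,\dots,n_s$, and let $0<\tau\le1$. Partition $D=\operatorname{diag}(I,\tau I,\dots,\tau^sI)$ conformally with $[M\ I_m]$. Let $W$ be the inverse of the lower triangular Cholesky factor of $[M\ I]D^2[M\ I]^T$. Then

$$Q=W[M\ I]D\quad\text{satisfies}\quad QQ^T=I,\qquad\text{and}\quad\|W\|\le\tau^{-s}. \tag{4.1}$$

**Lemma 4** *If $\|M\|\le1$ and $r_\theta(Q[m,n_s])\le k$, there is an $\hat M$ with $\|M-\hat M\|\le3\tau\lambda_s$ and $\operatorname{rank}\hat M[i,n_b]\le r_\theta(Q[i,n_b])$ for all $i$ and all $b\le s$.*

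**Proof:** If $\tau\lambda_s>1/2$, take $\hat M=0$. Otherwise take $T$ from Lemma 3, and let $\hat M$ consist of the first $n_s$ columns of

$$[M\ I]DTD^{-1}=W^{-1}(QT)D^{-1}.$$

Since $W^{-1}$ is lower triangular, the leading submatrices have the same ranks as those of $QT$. The $h$th block subdiagonal of $DTD^{-1}$ has norm at most $(\tau\lambda_s)^h$. Thus $\|DTD^{-1}-I\|\le2\tau\lambda_s$, while $\|[M\ I]\|\le\sqrt2$. $\square$

We come to the main result.

**Theorem 2** *Let $M\in\mathbb R^{m\times N}$, $\epsilon>0$ and $r_\epsilon(M)\le k$. Let $J\subseteq\{1,\dots,N\}$ contain $N$ and have $q$ elements, and put $s=\min(q,k+1)$. Then there is an $\hat M$ such that*

$$\operatorname{rank}\hat M[i,j]\le r_\epsilon(M[i,j])\qquad(1\le i\le m,\ j\in J) \tag{4.2}$$

*and*

$$\|M-\hat M\|\le8\Lambda^s\,\epsilon^{1/s}\|M\|^{1-1/s},\qquad\Lambda=72(k+1)^{3/2}. \tag{4.3}$$

**Proof:** We may assume $\|M\|=1$. Put $\beta=\theta/5$ and $\tau=\epsilon^{1/s}/\beta$. Then

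$$3\tau\lambda_s\le540\kappa\Lambda^{s-1}\epsilon^{1/s}\le8\Lambda^s\epsilon^{1/s},$$

so an error of $3\tau\lambda_s$ is acceptable. If $\tau>1$, take $\hat M=0$. Let $\tau\le1$. Whenever $\|W\|\le\tau^{-s}$ and $\|C\|\le1$,

$$\sigma_{r+1}\big(W[i,i]\,M[i,j]\,C\big)\le\tau^{-s}\epsilon=\beta^s,\qquad r=r_\epsilon(M[i,j]). \tag{4.4}$$

*Case 1: $q\le k+1$.* Let the blocks end at the elements of $J$, and form $Q$ as in (4.1). By (4.4), $r_\theta(Q[i,j])\le r_\epsilon(M[i,j])$ for $j\in J$. Lemma 4 gives the result.

*Case 2: $q>k+1$.* Now $s=k+1$. We shall choose $k$ cuts for which the resulting $s$ widths control every width. A cut may fall inside a column.

Let $m_j$ be the $j$th column of $M$. For cuts $(t_1,\dots,t_k)\in[0,N]^k$ define

$$w(u)=\tau^{\#\{a\le k:\ t_a<u\}},\qquad G(u)=\int_0^uw(v)^2\,m_{\lceil v\rceil}m_{\lceil v\rceil}^T\,dv .$$

Let $\mu_a(u)$ be the square root of the $a$th largest eigenvalue of $(G(N)+\tau^{2s}I)^{-1}G(u)$, or zero if $a>m$. It vanishes at $u=0$, is nondecreasing in $u$, and is jointly continuous in $u$ and the cuts. By Brouwer's theorem the map

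$$t_a\longmapsto\min\{N,\ \max\{0,\ t_a+\beta^a-\mu_a(t_a)\}\},\qquad a=1,\dots,k,$$

has a fixed point. At that point every $t_a$ is positive, and

$$\mu_a(t_a)\le\beta^a,\quad\text{with equality if }t_a<N. \tag{4.5}$$

Arrange these cuts as $0=u_0\le u_1\le\cdots\le u_k\le u_s=N$. The cuts and the integers divide $[0,N]$ into intervals. Form a matrix $S$ with one column for each interval, taken in order; an interval of length $h$ inside $[j-1,j]$ contributes the column $\sqrt h\,e_j$. Then $SS^T=I$.

Put $M^\sharp=MS$, and let its $b$th block consist of the intervals in $[u_{b-1},u_b]$. Form $Q$ from $M^\sharp$ as in (4.1). By construction

$$\sigma_a(Q[m,n_b])=\mu_a(u_b).$$

By (4.4), $\mu_s(N)\le\beta^s$. So $r_\theta(Q[m,n_s])\le k$, and (4.5) also holds for $a=s$ if we set $t_s=N$. We claim that

$$r_\theta(Q[i,n_b])\le r_\epsilon(M[i,j])\qquad\text{whenever }u_{b-1}<j\le u_b. \tag{4.6}$$

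Let $Y=Q[m,n_b]$, and let $a\le s$ be the least index with $t_a\ge u_b$. By (4.5), $\sigma_a(Y)\le\beta^a$. If $a=1$, the left side of (4.6) is zero.

Let $a>1$. Then $t_{a-1}\le u_{b-1}<N$, so $X=Q[m,n_{b-1}]$ satisfies $\sigma_{a-1}(X)\ge\beta^{a-1}$. Truncate the SVD of $Y$ to write $Y=Y_0+Y_1$, with

$$\operatorname{rank}Y_0\le a-1,\qquad\|Y_0\|\le1,\qquad\|Y_1\|\le\beta^a.$$

The first $n_{b-1}$ columns give a splitting $X=X_0+X_1$ with $\sigma_{a-1}(X_0)\ge\beta^{a-1}/2$. Hence $X_0$ and $Y_0$ have the same range, and $Y_0=X_0\Xi$ with $\Xi=X_0^+Y_0$ and $\|\Xi\|\le2\beta^{1-a}$. It follows that

$$\|Y-X\Xi\|=\|Y_1-X_1\Xi\|\le3\beta .$$

Because $u_{b-1}<j$, the matrix $X[i]$ has the form in (4.4). Thus, for $r=r_\epsilon(M[i,j])$,

$$\sigma_{r+1}(Y[i])\le2\beta^{s+1-a}+3\beta\le5\beta=\theta ,$$

which proves (4.6).

Apply Lemma 4 to $M^\sharp$, obtaining $\hat M^\sharp$, and put $\hat M=\hat M^\sharp S^T$. Since $M=M^\sharp S^T$, the error is at most $3\tau\lambda_s$. If $u_{b-1}<j\le u_b$, the first $j$ columns of $\hat M$ are combinations of the first $n_b$ columns of $\hat M^\sharp$. So (4.6) gives (4.2) for every $j$. $\square$

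Neither $m$ nor $N$ appears in (4.3). The bound therefore does not deteriorate with the number of rows at which rank decisions are made. Applying the theorem also to $M^T$ gives the following.

**Corollary 1** *Let $\mathcal P$ contain $(m,N,k)$ and involve $p$ distinct heights and $q$ distinct widths. With $s=\min(p,q,k+1)$,*

$$\epsilon_{\mathcal P}(M)\le\delta_{\mathcal P}(M)\le8\Lambda^s\,\epsilon_{\mathcal P}(M)^{1/s}\|M\|^{1-1/s}. \tag{4.7}$$

We now return to TLS. Consider finitely many subsystems $A_tX\approx B_t$ of (1.1), with $A_t=A[i_t,j_t]$, $B_t=B[i_t]$ and assigned ranks $k_t\ge1$. Assume that the full system is among them, with rank $k$.

**Corollary 2** *Suppose the subsystems have $q$ distinct orders $j_t$ and $\sigma_{k_t+1}([A_t\ B_t])\le\epsilon$ for all $t$. Put $s=\min(q,k+1)$ and $\delta=8\Lambda^s\epsilon^{1/s}\|[A\ B]\|^{1-1/s}$. There is a single $[\tilde A\ \tilde B]$ within $\delta$ of $[A\ B]$ with the following property. For every $t$ with $\delta<\sigma_{k_t}(A_t)$, the matrix $\tilde A_t$ has rank $k_t$ and $\tilde A_tX=\tilde B_t$ is compatible.*

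**Proof:** Theorem 2, applied to $[B\ A]$, gives $\operatorname{rank}([\tilde A_t\ \tilde B_t])\le k_t$. As in [6, Theorem 1], the condition $\delta<\sigma_{k_t}(A_t)$ forces $\operatorname{rank}(\tilde A_t)\ge k_t$. $\square$

With two model orders, the common correction is thus of order at most $\sqrt\epsilon$, however many subsystems there are. Example (1.2) attains this order.

## 5. Trading Rank for Accuracy

The bound (4.3) is weak when $s$ is large, and Section 6 shows that its exponent cannot be improved. An error of nearly $\epsilon$ can be recovered if the ranks may increase moderately.

**Theorem 3** *Let $0<\epsilon<\|M\|$, $k=r_\epsilon(M)$ and $\ell=\log_2(2\|M\|/\epsilon)$. There is an $\hat M$ such that*

$$\|M-\hat M\|\le10\,\epsilon\,\log_2^2(6k\ell) \tag{5.1}$$

*and, for all $i$ and $j$, with $r=r_\epsilon(M[i,j])$,*

$$\operatorname{rank}\hat M[i,j]\le24\,\ell\,r\log_2(2r). \tag{5.2}$$

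*The right side of (5.2) is read as zero when $r=0$.*

**Proof:** We divide $M$ into bands along staircases with few steps, and approximate each band separately.

*The staircases.* For $\rho=1,2,4,\dots$ define, with $0\le i\le m$,

$$y_\rho(j)=\max\{i:r_\epsilon(M[i,j])<\rho\},\qquad z_\rho(j)=\max\{i:r_{5\epsilon}(M[i,j])<3\rho-2\}.$$

Both functions are nonincreasing, and $y_\rho\le z_\rho$. Put $a_1=1$ and $h_t=y_\rho(a_t)$, and let $a_{t+1}$ be the first $j$ with $z_\rho(j)<h_t$, as long as there is one. Set $g_\rho(j)=h_t$ for $a_t\le j<a_{t+1}$, continuing the last value to $j=N$. Then $h_{t+1}<h_t$ and $y_\rho\le g_\rho\le z_\rho$.

*Counting the steps.* Fix $(i,j)$ and let $r=r_\epsilon(M[i,j])$. We claim that

$$\min(g_\rho,i)\text{ changes value at most }r\ell/\rho\text{ times on }\{1,\dots,j\}. \tag{5.3}$$

If $\rho>r$, then $g_\rho\ge i$ on this range and there are no changes. Let $\rho\le r$, and let $\nu$ count the $t$ with $h_t\le i$ and $a_{t+1}\le j$. There are at most $\nu+1$ changes.

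By Theorem 1(a) there is an $M'$ within $\epsilon$ of $M$ with $\operatorname{rank}M'[h_t,a_t]\le\rho-1$ for all $t$. The matrix $M'[h_t,a_{t+1}]$ has at least $3\rho-2$ singular values above $4\epsilon$. Delete its first $a_t$ columns, and restrict what remains to the nullspace of its first $h_{t+1}$ rows. Each operation removes at most $\rho-1$ of these singular values, so at least $\rho$ survive.

Consequently there are matrices $U_t$ and $V_t$, each with $\rho$ orthonormal columns, such that

$$M'[h_{t+1}]V_t=0,\qquad\sigma_\rho(U_t^TM'V_t)>4\epsilon .$$

Here $U_t$ is supported on the indices $h_{t+1}+1,\dots,h_t$ and $V_t$ on $a_t+1,\dots,a_{t+1}$. For the $\nu$ indices being counted, the blocks $U_{t'}^TM'V_t$ form a block triangular compression of $M'[i,j]$ of order $\rho\nu$. The singular values of $M'[i,j]$ are at most $2\|M\|$, and all but $r$ of them are at most $2\epsilon$. Bounding the modulus of the determinant from both sides gives

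$$(4\epsilon)^{\rho\nu}\le(2\epsilon)^{\rho\nu}(\|M\|/\epsilon)^r .$$

So $\rho\nu\le r(\ell-1)$ and $\nu+1\le r\ell/\rho$, which proves (5.3).

*The approximation.* Let $G_\rho=\min_{\rho'\ge\rho}g_{\rho'}$ and $G_{1/2}=0$. By (5.3), $\min(G_\rho,i)$ changes at most $2r\ell/\rho$ times on $\{1,\dots,j\}$, and it equals $i$ there if $\rho>r$. Band $\rho$ consists of the positions $(x,y)$ with $G_{\rho/2}(y)<x\le G_\rho(y)$. The bands partition the matrix.

By Theorem 1(a) there is an $M^{(\rho)}$ within $5\epsilon$ of $M$ with $\operatorname{rank}M^{(\rho)}[z_\rho(y),y]\le3\rho-3$ for all $y$. Let $\hat M$ agree with $M^{(\rho)}$ on band $\rho$. It is zero on band 1.

*The ranks.* A band with $\rho\ge2$ meets $\hat M[i,j]$ only if $\rho\le2r$. The intersection consists of at most $1+6r\ell/\rho$ rectangles, each of rank less than $3\rho$. It therefore contributes at most $3\rho+18r\ell\le24r\ell$ to the rank. There are at most $\log_2(2r)$ such bands, and none if $r=0$. This gives (5.2).

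*The error.* Retaining only the entries above a staircase with $h$ steps multiplies the norm by at most $1+\log_2h$. This is the usual bisection bound for triangular truncation [10]: removing the rectangle determined by the middle step leaves two staircases with at most $h/2$ steps, in disjoint rows and columns.

Each $G_\rho$ has at most $2k\ell+1\le3k\ell$ steps, and a band is the difference of two staircase regions. So one band contributes at most $10\epsilon\log_2(6k\ell)$ to the error. At most $\log_2(4k)$ bands are nonempty, and (5.1) follows. $\square$

## 6. Examples: Sharpness of the Bounds

The first example below is built from the classical ill-conditioned bidiagonal matrix. The second is a graded matrix of rank one.

**Theorem 4** *(a) Let $s=\min(q,k+1)\ge2$ and $0<\epsilon\le2^{-s}$. There are a matrix $M$ with $1\le\|M\|\le2$ and $r_\epsilon(M)=k$, and a set $J$ as in Theorem 2, such that (4.2) implies $\|M-\hat M\|\ge\epsilon^{1/s}/2$.*

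*(b) Let $\gamma\ge1$. There are matrices $M$ of rank one and tolerances $\epsilon$, with $\ell=\log_2(2\|M\|/\epsilon)$ arbitrarily large, for which the following holds. If $\|M-\hat M\|\le\gamma\epsilon$, and $\hat M[i,j]=0$ whenever $r_\epsilon(M[i,j])=0$, then*

$$\operatorname{rank}\hat M\ge(\ell-1)/\log_2(4\gamma). \tag{6.1}$$

**Proof:** (a) Put $x=\epsilon^{1/s}$ and $h=k+1-s$. Let $H\in\mathbb R^{s\times s}$ have entries $x$ where $i+j=s+1$, entries 1 where $i+j=s+2$, and zeros elsewhere. The vector $z_j=(-x)^{j-1}$ has $\|Hz\|=x^s$. Hence $\sigma_s(H)\le\epsilon$, whereas $\sigma_{s-1}(H)\ge1-x>\epsilon$. Let $M$ be $\operatorname{diag}(I_h,H)$ followed by $q-s$ zero columns, and let $J$ consist of the last $q$ column indices.

Suppose $\hat M$ satisfies (4.2) and $\delta=\|M-\hat M\|<x/2$. Let $\hat H$ be the Schur complement of the leading $h\times h$ block in $\hat M[k+1,k+1]$. Then

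$$\|\hat H-H\|\le\delta+\delta^2/(1-\delta)<x .$$

By (4.2), $\hat H$ is singular and $\hat H[i,s-i]=0$ for $1\le i<s$. So one of its antidiagonal entries vanishes, contradicting the last inequality.

(b) Let $\omega=4\gamma$ and $\epsilon=2/\omega$, and let $M\in\mathbb R^{N\times N}$ have entries $\omega^{i+j-N-1}$. Summing geometric series gives $\|M[i,N-i]\|\le\epsilon$ and $\omega^{N-1}\le\|M\|\le2\omega^{N-1}$. Hence

$$N\log_2\omega\le\ell\le1+N\log_2\omega .$$

The matrix $\hat M$ is zero above its antidiagonal. Its antidiagonal entries are within $\gamma\epsilon=1/2$ of 1, so its rank is $N$. $\square$

Part (a) shows that the exponent in Theorem 2 is optimal for every $q\ge2$ and $k\ge1$. If $q=1$ or $k=0$, the bound is already linear in $\epsilon$. Part (b) shows that an error $O(\epsilon)$ cannot be had with less than a factor of order $\ell$ in the ranks.

## 7. Conclusions

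We have compared the largest of the individual rank-reducing corrections with the smallest correction that serves several leading submatrices at once. For an irredundant pattern the two always agree precisely when no two constraints are strictly nested. In general the common correction is of order at most $\epsilon^{1/s}\|M\|^{1-1/s}$, with $s=\min(q,k+1)$ and a constant independent of the size of the matrix, and this order is attained. Rank decisions that are each valid at tolerance $\epsilon$ may therefore be jointly valid only at tolerance $\epsilon^{1/s}\|M\|^{1-1/s}$. Logarithmically larger ranks bring the tolerance back to nearly $\epsilon$.

Several points remain open. The exponent is sharp over all patterns with given $q$ and $k$, but we have not determined it for each individual pattern. The constant $8\Lambda^s$ is large and has not been optimized. For $q>k+1$ the cuts come from a fixed point theorem, so the proof does not supply an efficient algorithm. Finally, we do not know whether the logarithms in (5.1), or the factor $\log_2(2r)$ in (5.2), are necessary.
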